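\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\slack}{slack}
\newcommand{\A}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\toP}{\xrightarrow{\mathbb P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hth}{\widehat\theta}
\newcommand{\wt}{\widetilde}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
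\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sampling Allocation of LinUCB: Design Limits Across All Gap Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe how LinUCB allocates its samples at every scale of the reward gaps. Liu, Tan and Xu proved that, for a finite action set and gaps of order at most $n^{-1/2}$, the empirical sampling distribution approaches the set of D-optimal designs. They asked what happens for larger gaps, and which D-optimal design is chosen. Let $\sqrt{\beta_n}$ be the exploration radius. For every compact action set, we prove that the D-optimal limit persists for gaps $o(\sqrt{\beta_n/n})$. This range is sharp: at the scale $\sqrt{\beta_n/n}$, the design matrix and the regret follow a unique, path-dependent fluid limit. For every finite action set, we remove the gap condition altogether and show that the design matrix has a deterministic equivalent, uniformly over bounded reward parameters. For fixed gaps, exploration converges to a gap-weighted D-optimal design. When several D-optimal designs exist and the gaps are of order $n^{-1/2}$, LinUCB chooses among them through an explicit functional of Brownian motion. These limits give exact leading-order regret formulas. They also show that, on any finite action set, the usual Wald confidence ellipsoid has asymptotically exact coverage, uniformly over bounded parameters.
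\end{abstract}

\section{Introduction}

In a linear bandit, all actions share one unknown reward parameter, so each observation changes what the learner knows about every action. LinUCB \citep{Li2010,AY2011} exploits this structure by playing the action whose estimated reward plus exploration bonus is largest. Its regret bounds are classical. Much less is known about its \emph{sampling allocation}, that is, how often each action is actually played. The allocation determines the exact regret, and it decides whether the collected data can be analyzed as if they came from a planned experiment.

\citet{LTX2026} recently found the allocation in the \emph{small-gap regime}. Their main theorem says that, if the action set is finite and all gaps are $O(n^{-1/2})$ over a horizon $n$, the empirical sampling distribution converges to the set of D-optimal designs. In that regime the bonus dominates the index, and the rewards drop out of the limit. They left two problems open. One is to describe the transition from small through critical to fixed gaps, including any threshold for valid inference. The other is to identify the limit when the D-optimal design is not unique. Both are parts of the following question.
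\begin{quote}
{\it What is the sampling allocation of LinUCB once the rewards do influence its decisions?}
\end{quote}

For multi-armed bandits, one answers this question by equalizing the indices of all arms. That method fails for linear bandits. Playing one action lowers the indices of others, so an action can be used heavily and then abandoned, and the final allocation depends on the whole trajectory. The natural continuous-time dynamics are discontinuous, and they are singular at time zero. It is therefore not evident that the limit is deterministic.

Our main tool is a monotonicity property. If two trajectories are compared at equal values of their \emph{largest index}, instead of at equal times, the Jeffreys divergence between their design matrices cannot increase. This gives uniqueness of the fluid limit. Together with a separation of scales, it also handles arbitrary configurations of gaps. Table~\ref{tab:phases} shows the resulting phase diagram.

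\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{p{3.3cm}p{6.9cm}ll}
\toprule
\textbf{Gap scale} & \textbf{Limit} & \textbf{Action set} & \textbf{Result}\\
\midrule
$\Delta\asymp n^{-1/2}$ & D-optimal design, chosen by a Brownian path & compact & Theorem~\ref{thm:select}\\
$n^{-1/2}\ll\Delta\ll\omega_n$ & D-optimal design of least regret & compact & Theorem~\ref{thm:select}\\
$\Delta\asymp\omega_n$ & Path-dependent fluid design & compact & Theorem~\ref{thm:fluid}\\
Fixed & Gap-weighted D-optimal exploration & finite & Theorem~\ref{thm:fixed}\\
\midrule
Arbitrary, or mixed & Design matrix of noiseless LinUCB & finite & Theorem~\ref{thm:all}\\
\bottomrule
\end{tabular}
\caption{The phases of LinUCB, where $\omega_n=\sqrt{\beta_n/n}$ and $\sqrt{\beta_n}$ is the exploration radius.}
\label{tab:phases}
\end{table}

\subsection{Contributions}

\begin{itemize}
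\item \textbf{A fluid limit through the phase transition.}
For compact action sets and gaps up to order $\sqrt{\beta_n/n}$, we identify the limit of the design matrix and of the regret. The special case of a zero limiting gap profile already contains Theorem~1 of \citet{LTX2026}, and extends it to infinite action sets and to the largest possible range of gaps.

\item \textbf{A deterministic equivalent with no gap condition.}
For finite action sets, the design matrix agrees, up to a factor $1+o(1)$ in every direction, with that of LinUCB run without noise. The gaps may lie on several scales at once. For fixed gaps, the exploration counts solve an explicit concave program.

\item \textbf{Selection among D-optimal designs, and exact regret.}
At gap scale $n^{-1/2}$, LinUCB uses at each moment a D-optimal design of largest estimated reward. We obtain the limit law of the regret. It is random unless all D-optimal designs have the same regret.

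\item \textbf{Uniformly valid inference.}
For finite action sets, the self-normalized least-squares estimator is asymptotically normal along every bounded sequence of parameters. Thus there is no gap scale at which Wald inference breaks down.
\end{itemize}

\subsection{Related Works}

\textbf{Allocation of UCB in multi-armed bandits.}
\citet{KZ2021} found the phase transition for two arms, and \citet{KhZ2024} proved stability and asymptotic normality for several arms. \citet{HKZ2024} characterized the pull counts at all gap scales by a fixed-point equation; see also \citet{CL2026}. We take from \citet{HKZ2024} the idea of comparing UCB with a noiseless continuous-time version. Their equation is the case of orthonormal actions in Theorem~\ref{thm:fluid}. In that case they also give nonasymptotic error bounds, which we do not.

\textbf{Allocation and inference for LinUCB.}
The closest work is \citet{LTX2026}. We use their triangular-array model, an anytime version of their concentration argument, and their determinant-growth argument. \citet{FTW2025} proved stability in the sense of \citet{LW1982}, and a central limit theorem, for the unit ball with a fixed parameter. \citet{Shen2026} build on that analysis. \citet{BY2026} bound the smallest design eigenvalue and the regret for smooth, strongly convex action sets. These three papers do not identify the allocation for general finite action sets or for critical gaps. In turn, our results do not cover the unit ball with a fixed parameter. \citet{LS2017} showed that optimism can be far from optimal on fixed finite instances, and Theorem~\ref{thm:fixed} gives the allocation behind this loss.

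\textbf{Optimal design and monotone evolutions.}
With zero gaps, our fluid dynamics are a continuous-time form of the procedure of \citet{Wynn1970} and \citet{Fedorov1972}. With nonzero gaps, they resemble the sweeping process of \citet{Moreau1977}, in which a point is pushed by a moving convex set and the Hilbert distance between two solutions cannot grow. Our uniqueness proof follows that pattern, with the divergence of \citet{Jeffreys1946} in place of the distance. Here the speed of the moving set is itself unknown and must be recovered.

\textbf{Diffusion limits.}
Random allocation limits at gap scale $n^{-1/2}$ are known for Thompson sampling \citep{FG2021,KW2024}, whereas UCB allocates deterministically in multi-armed bandits. Theorem~\ref{thm:select} shows that LinUCB has both features: its information matrix is deterministic in the limit, but its allocation can be random.

\subsection{Outline of the Paper and Notation}

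Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} states the design limits, derives the regret formulas, and gives the main steps of the proofs. Section~\ref{sec:inference} treats inference, and Section~\ref{sec:conclusion} lists what remains open. Technical proofs are in Appendix~\ref{app}.

We write $\|x\|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $\preceq$ for the semidefinite order. The symbols $\toP$ and $\Rightarrow$ denote convergence in probability and in law. Constants $c,C>0$ may change from line to line, but never depend on $n$, on the round, or on the sample path. For positive definite $d\times d$ matrices, put
\[
y(\Sigma)=(\det\Sigma)^{1/d},\qquad
J(\Sigma,\wt\Sigma)=\tr(\Sigma\wt\Sigma^{-1})+\tr(\wt\Sigma\Sigma^{-1})-2d .
\]
The \emph{Jeffreys divergence} $J$ equals $\sum_i(\gamma_i+\gamma_i^{-1}-2)$, where the $\gamma_i$ are the eigenvalues of $\wt\Sigma^{-1/2}\Sigma\wt\Sigma^{-1/2}$. It is symmetric and invariant under congruence, and it tends to zero exactly when all $\gamma_i$ tend to one.

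\section{Preliminaries}\label{sec:prelim}

\subsection{Triangular-Array Linear Bandits}

The $n$th instance has horizon $n$ and parameter $\theta_\star^{(n)}\in\R^d$. The action set $\A$ is the same in all instances, and we usually drop the superscript $(n)$. In round $t$ the learner plays $A_t\in\A$ and observes $X_t=\ip{A_t}{\theta_\star}+\eta_t$. Let $\mathcal F_{t-1}$ be generated by the first $t-1$ rounds and by $A_t$.

\begin{assumption}[Subgaussian noise]\label{as:noise}
For some $\sigma>0$, we have $\EE[e^{u\eta_t}\mid\mathcal F_{t-1}]\le e^{u^2\sigma^2/2}$ for all $u\in\R$ and all $t\le n$.
\end{assumption}

\begin{assumption}[Actions and parameters]\label{as:actions}
The set $\A$ is compact, spans $\R^d$, and satisfies $\max_{a\in\A}\|a\|\le L$. Moreover, $\|\theta_\star^{(n)}\|\le C_\theta$ for all $n$.
\end{assumption}

The gaps and the pseudo-regret are
\[
\Delta(a)=\Delta^{(n)}(a)=\max_{b\in\A}\ip{b-a}{\theta_\star^{(n)}},\qquad
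\mathcal R_n=\sum_{t=1}^n\Delta(A_t).
\]

\subsection{The LinUCB Algorithm}

Fix $\lambda>0$ and set $V_t=\lambda I_d+\sum_{r\le t}A_rA_r^\top$ and $S_t=\sum_{r\le t}A_r\eta_r$. The regularized least-squares estimator is
\begin{equation}\label{eq:ridge}
\hth_t=V_t^{-1}\sum_{r\le t}A_rX_r=\theta_\star+V_t^{-1}(S_t-\lambda\theta_\star).
\end{equation}
With ties broken arbitrarily, LinUCB plays
\[
A_t\in\argmax_{a\in\A}\bigl\{\ip{a}{\hth_{t-1}}+q_t(a)\bigr\},\qquad q_t(a)=\sqrt{\beta_t}\,\|a\|_{V_{t-1}^{-1}}.
\]

\begin{assumption}[Exploration radius]\label{as:beta}
The sequence $\beta_t>0$ is deterministic, nondecreasing and independent of $n$, and $\beta_{2t}/\beta_t\to1$. If $\A$ is finite, then $\beta_t/\log\log t\to\infty$. If $\A$ is infinite, then $\liminf_t\beta_t/\log t>d\sigma^2$.
\end{assumption}

The standard radius, used by \citet{LTX2026}, has $\beta_t\sim(d+2)\log t$. It satisfies Assumption~\ref{as:beta} for every finite action set, and for every compact one when $\sigma\le1$. (Their proof also allows radii that are not slowly varying, which we do not treat.) The \emph{critical gap scale} is $\omega_t=\sqrt{\beta_t/t}$. Monotonicity and iteration of $\beta_{2t}/\beta_t\to1$ give, for each $\delta>0$ and all $1\le r\le t$,
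\begin{equation}\label{eq:slow}
\lim_{n\to\infty}\frac{\beta_{\lceil\delta n\rceil}}{\beta_n}=1,\qquad
\frac{\beta_t}{\beta_r}\le C\Bigl(\frac tr\Bigr)^{1/2},\qquad
\frac{\omega_t}{\omega_r}\le C\Bigl(\frac rt\Bigr)^{1/4}.
\end{equation}

Assumptions~\ref{as:noise}--\ref{as:beta} are in force throughout. The next one is used only where stated.

\begin{assumption}[Conditional variance]\label{as:var}
In the $n$th instance, $\EE[\eta_t^2\mid\mathcal F_{t-1}]$ equals a constant $\sigma_n^2$, and $\sigma_n^2\to\sigma_\eta^2>0$.
\end{assumption}

\subsection{Empirical Sampling Distributions and Optimal Designs}

The empirical sampling distribution is $\pi_n=n^{-1}\sum_{t\le n}\delta_{A_t}$. It lies in the space $\cP(\A)$ of probability measures on $\A$, which is compact under the $1$-Wasserstein distance $W_1$. For finite $\A$, let $N_a(t)$ be the number of plays of $a$ in the first $t$ rounds.

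A design $\pi\in\cP(\A)$ has information matrix $M(\pi)=\int aa^\top\pi(da)$. The set $\cP_D$ of D-optimal designs consists of the maximizers of $\log\det M(\pi)$. By strict concavity they share one matrix $M^\star\succ0$, and we put $y^\star=y(M^\star)$. By \citet{KW1960}, $\max_{a\in\A}\|a\|^2_{(M^\star)^{-1}}=d$, and every D-optimal design is supported on the maximizers. We will often use the following consequences of the arithmetic--geometric mean inequality and the matrix determinant lemma:
\begin{gather}
\tr(\Sigma^{-1}G)\ge d\,\frac{y(G)}{y(\Sigma)},\qquad
\max_{a\in\A}\|a\|_{\Sigma^{-1}}^2\ge\tr(\Sigma^{-1}M^\star)\ge\frac{d\,y^\star}{y(\Sigma)},\label{eq:amgm}\\
y(\Sigma+aa^\top)=y(\Sigma)(1+h)^{1/d}\ge y(\Sigma)\Bigl(1+\frac{h-h^2}{d}\Bigr),\qquad h=\|a\|^2_{\Sigma^{-1}}.\label{eq:rankone}
\end{gather}

\section{Design Limits and Regret Analysis of LinUCB}\label{sec:main}

\subsection{Design Limits Across the Gap Regimes}

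A \emph{gap profile} is an affine function $g(a)=g_0-\ip a\vartheta$ on $\A$ whose minimum is zero. Affine functions form a finite-dimensional space, so a uniform limit of gap profiles is again one. A \emph{fluid path} for $g$ on $[0,T]$ is a measurable family $(\nu_s)_{s\le T}$ in $\cP(\A)$ such that $\Sigma(s)=\int_0^sM(\nu_r)\,dr$ is positive definite for $s>0$, and
\begin{equation}\label{eq:fluid}
\operatorname{supp}\nu_s\subseteq\argmax_{a\in\A}\bigl\{\|a\|_{\Sigma(s)^{-1}}-g(a)\bigr\}\qquad\text{for a.e. }s.
\end{equation}
Its regret is $R(s)=\int_0^s\int g\,d\nu_r\,dr$. Let $\cP_g$ be the set of designs $\int_0^1\nu_s\,ds$ obtained from fluid paths on $[0,1]$.

\begin{theorem}[Fluid limit for small and critical gaps]\label{thm:fluid}
Suppose that $\Delta^{(n)}/\omega_n\to g$ uniformly on $\A$. Then fluid paths for $g$ on $[0,1]$ exist, and they all have the same matrix $\Sigma_g(\cdot)$ and the same regret $R_g(\cdot)$. Moreover,
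\[
\sup_{0\le s\le1}\bigl\|n^{-1}V_{\lfloor ns\rfloor}-\Sigma_g(s)\bigr\|\toP0,\qquad
\dist_{W_1}(\pi_n,\cP_g)\toP0.
\]
For $g=0$ we have $\Sigma_0(s)=sM^\star$ and $\cP_0=\cP_D$. Hence $\dist_{W_1}(\pi_n,\cP_D)\toP0$ whenever $\max_a\Delta^{(n)}(a)=o(\sqrt{\beta_n/n})$.
\end{theorem}

By uniqueness, it suffices to exhibit one fluid path in order to compute the limit.

\begin{remark}[Sharpness]
For $\A=\{e_1,\dots,e_d\}$, a fluid path is given by $\Sigma_{ii}(s)=(w(s)+g(e_i))^{-2}$, where $w(s)>0$ solves $\sum_i(w(s)+g(e_i))^{-2}=s$. This is the equation of \citet{HKZ2024}. The resulting design is D-optimal only if $g=0$, so the condition $o(\sqrt{\beta_n/n})$ cannot be relaxed in general.
\end{remark}

\begin{remark}[Path dependence]
Let $\A=\{1,2\}\subset\R$, with $g(1)=0$ and $g(2)=\gamma>1/2$. The fluid path plays action $2$ until time $1/(4\gamma^2)$, and action $1$ afterwards. At time one, action $2$ has positive mass but a strictly smaller index than action $1$. Equalizing the final indices would therefore give the wrong limit.
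\end{remark}

For larger gaps, the eigenvalues of $V_n$ grow at different rates, and they must be compared multiplicatively. Let $\bar V_n(\theta)$ be the design matrix after $n$ rounds of LinUCB with parameter $\theta$, zero noise, and any fixed deterministic rule for ties. This matrix is not random.

\begin{theorem}[Deterministic equivalent for arbitrary gaps]\label{thm:all}
Let $\A$ be finite. For every sequence of parameters with $\|\theta_\star^{(n)}\|\le C_\theta$ and every $\varepsilon>0$,
\[
\PP\Bigl((1-\varepsilon)\bar V_n(\theta_\star^{(n)})\preceq V_n\preceq(1+\varepsilon)\bar V_n(\theta_\star^{(n)})\Bigr)\to1.
\]
\end{theorem}

Since the sequence is arbitrary, the convergence is uniform over the parameter ball.

For a fixed parameter, the limit has a variational description. Let $\A_-=\{a:\Delta(a)>0\}$, let $E$ be the orthogonal complement of the span of the optimal actions, and let $\bar a$ be the projection of $a$ onto $E$. Define
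\begin{equation}\label{eq:weighted}
\mathcal X^\star=\argmax_{x\in[0,\infty)^{\A_-}}\Bigl\{\log{\det}_E\Bigl(\sum_{a\in\A_-}x_a\bar a\bar a^\top\Bigr)-\sum_{a\in\A_-}x_a\Delta(a)^2\Bigr\},
\end{equation}
with $\mathcal X^\star=\{0\}$ when $E=\{0\}$.

\begin{theorem}[Gap-weighted design limit for fixed gaps]\label{thm:fixed}
Let $\A$ be finite and let $\theta_\star$ not depend on $n$. Then
$\dist\bigl((N_a(n)/\beta_n)_{a\in\A_-},\mathcal X^\star\bigr)\toP0$.
\end{theorem}

We now return to small gaps and ask which D-optimal design is selected. For $x\in\R^d$, let
\[
\psi(x)=\max_{\pi\in\cP_D}\int\ip ax\,\pi(da),
\]
and let $\cP_D(x)$ be the set of maximizers. The convex function $\psi$ is differentiable almost everywhere. At each point of differentiability, every design in $\cP_D(x)$ has mean $\nabla\psi(x)$.

\begin{theorem}[Selection among D-optimal designs]\label{thm:select}
Suppose that Assumption~\ref{as:var} holds and that $\theta_\star^{(n)}=\kappa_n\theta_0/\sqrt n$.
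\begin{enumerate}
\item[(i)] Let $\kappa_n=1$. Let $B$ be a standard Brownian motion in $\R^d$, and put $\Theta_s=\theta_0+\sigma_\eta(M^\star)^{-1/2}B_s/s$. Then
\[
\int a\,\pi_n(da)\Rightarrow\int_0^1\nabla\psi(\Theta_s)\,ds.
\]
If $\cP_D(x)$ is a single design $\pi^x$ for almost every $x$, then $\pi_n\Rightarrow\int_0^1\pi^{\Theta_s}\,ds$ as random elements of $\cP(\A)$.
\item[(ii)] If $\kappa_n\to\infty$ and $\kappa_n=o(\sqrt{\beta_n})$, then $\dist_{W_1}(\pi_n,\cP_D(\theta_0))\toP0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Arcsine law]
Let $\A=\{\pm e_1,\dots,\pm e_d\}$ and $\theta_0=0$. Then $\pi^x$ puts mass $1/d$ on each $\operatorname{sign}(x_i)e_i$. Thus $d\,\pi_n(\{e_i\})$ converges in law to the time that the $i$th coordinate of $B$ spends above zero, which has the arcsine law. In general, LinUCB does not converge to any fixed D-optimal design.
\end{remark}

\subsection{Regret Analysis Across the Gap Regimes}

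Let $r_-$ and $r_+$ be the minimum and maximum of $\int\max_b\ip{b-a}{\theta_0}\,\pi(da)$ over $\pi\in\cP_D$. For finite $\A$ and $\theta_\star^{(n)}=\theta_0/\sqrt n$, Proposition~1 of \citet{LTX2026} confines $\mathcal R_n/\sqrt n$ asymptotically to $[r_-,r_+]$. We can now give its limit law, and the limits in the other regimes.

\begin{proposition}[Leading-order pseudo-regret]\label{prop:regret}
\leavevmode
\begin{enumerate}
\item[(i)] In the setting of Theorem~\ref{thm:select}(i),
\[
\frac{\mathcal R_n}{\sqrt n}\Rightarrow\max_{a\in\A}\ip a{\theta_0}-\int_0^1\ip{\theta_0}{\nabla\psi(\Theta_s)}\,ds .
\]
The support of the limit contains both $r_-$ and $r_+$.
\item[(ii)] In the setting of Theorem~\ref{thm:select}(ii), $\mathcal R_n/(\kappa_n\sqrt n)\toP r_-$.
\item[(iii)] In the setting of Theorem~\ref{thm:fluid}, $\mathcal R_n/\sqrt{n\beta_n}\toP R_g(1)$.
\item[(iv)] In the setting of Theorem~\ref{thm:fixed}, $\dist\bigl(\mathcal R_n/\beta_n,\{\sum_ax_a\Delta(a):x\in\mathcal X^\star\}\bigr)\toP0$.
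\end{enumerate}
\end{proposition}

\begin{proof}
The four limits follow from the theorems, because $\mathcal R_n=n\int\Delta\,d\pi_n$. For the claim about the support, replace $\Theta_s$ by $\Theta_s+u\theta_0$. This adds a linear drift to $B$. By the Cameron--Martin theorem the new path law on $[0,1]$ is equivalent to the old one, so the support of the limit is unchanged. As $u\to\pm\infty$, the quantity $\ip{\theta_0}{\nabla\psi(\Theta_s+u\theta_0)}$ tends to the maximum, respectively the minimum, of $\int\ip a{\theta_0}\,d\pi$ over $\cP_D$. Bounded convergence then puts $r_-$ and $r_+$ in the support.
\end{proof}

For example, the means of the D-optimal designs on the unit ball fill the ball of radius $d^{-1/2}$. Hence $\nabla\psi(x)=x/(\sqrt d\,\|x\|)$ and $r_-=(1-d^{-1/2})\|\theta_0\|$. For an instance of the type studied by \citet{LS2017}, take $\A=\{e_1,e_2,(1-\varepsilon,2\varepsilon)\}$ and $\theta_\star=e_1$. The unique maximizer in \eqref{eq:weighted} puts weight $\varepsilon^{-2}$ on the third action and none on $e_2$, so $\mathcal R_n/\beta_n\toP1/\varepsilon$.

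\begin{corollary}[A lower bound on every action set]
If $d\ge2$, there are $\vartheta\in\R^d$ and $c>0$ such that $\mathcal R_n/\sqrt{n\beta_n}\toP c$ for $\theta_\star^{(n)}=\omega_n\vartheta$.
\end{corollary}

\begin{proof}
For almost every $\vartheta$, the corresponding gap profile $g$ has a single zero on $\A$. No design in $\cP_g$ is a point mass, since $\Sigma_g(1)\succ0$. Hence $R_g(1)>0$.
\end{proof}

With the standard radius, the worst-case regret of LinUCB is thus at least of order $\sqrt{n\log n}$ on every such action set. For multi-armed bandits, this is due to \citet{KZ2021} and \citet{HKZ2024}.

\subsection{Main Steps in the Proofs of Theorems~\ref{thm:fluid}--\ref{thm:select}}

There are five steps. The first replaces the noise by a deterministic tolerance. The second and third establish uniqueness of, and convergence to, the fluid limit. The fourth treats arbitrary gaps one scale at a time, and the fifth finds the second-order term that selects a D-optimal design.

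\subsubsection*{Step 1: Reduction to an approximate index rule}

\begin{lemma}[Approximate index rule]\label{lem:conc}
Fix $\alpha\in(0,1)$. There are a deterministic sequence $\epsilon_t\ge0$, independent of $n$ and $\theta_\star$, and events $\cE_n$ with $\PP(\cE_n)\ge1-\alpha$, on which
\begin{equation}\label{eq:rule}
(1+\epsilon_t)q_t(A_t)-\Delta(A_t)\ge(1-\epsilon_t)q_t(a)-\Delta(a)\qquad\text{for all }t\le n,\ a\in\A.
\end{equation}
Here $\limsup_t\epsilon_t<1$, and $\epsilon_t\to0$ if $\A$ is finite. The noiseless run also satisfies \eqref{eq:rule}.
\end{lemma}

Since $\alpha$ is arbitrary, a quantity tends to zero in probability if, for each $\alpha$, it tends to zero along every choice of one sample path from each $\cE_n$. We use this observation to argue deterministically.

\begin{lemma}[Growth bounds]\label{lem:growth}
Suppose that the actions satisfy \eqref{eq:rule}.
\begin{enumerate}
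\item[(a)] If $\max_a\Delta^{(n)}(a)=O(\omega_n)$, then $V_t\succeq c(t+1)I_d$ for $0\le t\le n$.
\item[(b)] If $\A$ is finite, there are $t_0$ and $\epsilon'_t\to0$, independent of $n$ and of the actions, such that for $t_0\le t\le n$ and $a\in\A$,
\[
\Delta(A_t)\le(1+\epsilon_t)q_t(A_t),\qquad
N_a(t)\le\frac{C\beta_t}{(\Delta(a)+\omega_t)^2},\qquad
q_t(a)\le(1+\epsilon_t')\Delta(a)+C\omega_t .
\]
\end{enumerate}
\end{lemma}

\subsubsection*{Step 2: Monotonicity and uniqueness}

The next lemma shows that $J$ does not increase, to first order, when one matrix is updated in a direction in which it has the larger variance.

\begin{lemma}[Jeffreys inequalities]\label{lem:J}
Let $\Sigma,\wt\Sigma\succ0$, $h=\|a\|^2_{\Sigma^{-1}}$ and $\tilde h=\|a\|^2_{\wt\Sigma^{-1}}$. Then
\begin{equation}\label{eq:J}
J(\Sigma+aa^\top,\wt\Sigma)-J(\Sigma,\wt\Sigma)\le2(\tilde h-h)+2h^2.
\end{equation}
The derivative of $J(\cdot,\wt\Sigma)$ at $\Sigma$ in the direction $aa^\top$ is at most $2(\tilde h-h)$. Also, in the Frobenius norm, $\|\Sigma^{-1/2}\wt\Sigma^{1/2}-I_d\|_F^2\le J(\Sigma,\wt\Sigma)$.
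\end{lemma}

When two fluid paths have the same largest index, every action played by the first has $\tilde h\le h$, and symmetrically for the second. This makes the design matrix a function of the largest index alone. The affine form of $g$ then lets us recover the time from that function.

\begin{proposition}[Uniqueness]\label{prop:unique}
All fluid paths for a gap profile $g$ on $[0,T]$ have the same functions $\Sigma=\Sigma_g$ and $R=R_g$.
\end{proposition}

\subsubsection*{Step 3: Passage to the fluid limit}

For $\Sigma\succ0$, define the continuous, nonnegative functions
\[
\lev(\Sigma)=\max_{a\in\A}\bigl\{\|a\|_{\Sigma^{-1}}-g(a)\bigr\},\qquad
\slack(a,\Sigma)=\lev(\Sigma)+g(a)-\|a\|_{\Sigma^{-1}}.
\]

\begin{lemma}[Limit points are fluid paths]\label{lem:limit}
Fix $T>0$. Along a sequence $m\to\infty$, let $Z_1,\dots,Z_{\lfloor Tm\rfloor}\in\A$ be a triangular array, and put $\Sigma_t=m^{-1}\sum_{r\le t}Z_rZ_r^\top$. Suppose that, for each $\delta\in(0,T)$,
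\begin{equation}\label{eq:limitcond}
\liminf\lambda_{\min}(\Sigma_{\lfloor\delta m\rfloor})>0,\qquad
\frac1m\sum_{\delta m<t\le Tm}\slack(Z_t,\Sigma_{t-1})\to0.
\end{equation}
Then every weak limit point of $m^{-1}\sum_t\delta_{(t/m,Z_t)}$ equals $ds\,\nu_s(da)$ for a fluid path $(\nu_s)$. In particular, fluid paths exist, and $\Sigma_{\lfloor sm\rfloor}\to\Sigma_g(s)$ uniformly on $[0,T]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fluid}]
We have $\EE\|S_t\|^2\le\sigma^2L^2t$. By Doob's inequality, $\max_{t\le n}\|S_t\|\le\sigma L\sqrt{n/\alpha}$ with probability at least $1-\alpha$. Choose sample paths from the intersection of this event with $\cE_n$, and fix $\delta>0$. Lemma~\ref{lem:growth}(a) gives the first condition in \eqref{eq:limitcond}, with $m=n$, $T=1$ and $Z_t=A_t$. With \eqref{eq:ridge}, it also gives $\|\hth_{t-1}-\theta_\star\|=O(n^{-1/2})=o(\omega_n)$ uniformly for $t>\delta n$. By \eqref{eq:slow}, uniformly in such $t$ and in $a$,
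\[
\omega_n^{-1}\Bigl(\ip a{\hth_{t-1}}+q_t(a)-\max_b\ip b{\theta_\star}\Bigr)=\|a\|_{\Sigma_{t-1}^{-1}}-g(a)+o(1).
\]
Since $A_t$ maximizes the left side, the second condition in \eqref{eq:limitcond} holds too. Proposition~\ref{prop:unique} and Lemma~\ref{lem:limit} give existence, uniqueness and the convergence of the design matrix. They also show that every limit point of $\pi_n$ lies in $\cP_g$.

If $g=0$, the constant path $\nu_s=\pi$ satisfies \eqref{eq:fluid} for every $\pi\in\cP_D$, by the Kiefer--Wolfowitz theorem. Hence $\cP_D\subseteq\cP_0$ and $\Sigma_0(s)=sM^\star$. Every design in $\cP_0$ then has information matrix $M^\star$, so $\cP_0=\cP_D$.
\end{proof}

\subsubsection*{Step 4: Separation of scales}

Let $\A$ be finite, and let $t=t_n\le n$ tend to infinity. A \emph{scale decomposition at time $t$} consists of a partition $\cC_1,\dots,\cC_k$ of $\A$ and positive sequences $\rho_1,\dots,\rho_k$, with $\rho_j=o(\rho_{j+1})$, such that $(\Delta(a)+\omega_t)/\rho_j$ has a finite positive limit for each $a\in\cC_j$. Every subsequence has a further subsequence admitting one, with $\rho_1=\omega_t$. Put
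\[
\A_j=\cC_1\cup\dots\cup\cC_j,\qquad F_j=\operatorname{span}\A_j,\qquad E_j=F_j\cap F_{j-1}^\perp,
\]
where $F_0=\{0\}$. Let $\Pi_j$ be the orthogonal projection onto $E_j$. For $a\in\cC_j$, write $\bar a=\Pi_ja$, and let $H_j(t)=\sum_{a\in\cC_j}N_a(t)\bar a\bar a^\top$. Inverses and determinants of such matrices are taken on $E_j$.

\begin{lemma}[Block structure]\label{lem:blocks}
Suppose that the actions satisfy \eqref{eq:rule}, and take a scale decomposition at time $t$. Put $Q=\beta_t^{-1/2}\sum_j\rho_j\Pi_j$ and $G_j=\rho_j^2H_j(t)/\beta_t$. For large $n$, the eigenvalues of $G_j$ on $E_j$ are bounded away from zero and infinity. Moreover,
\[
QV_tQ=\sum_jG_j+o(1),\qquad
\frac{\sqrt{\beta_t}}{\rho_j}\|a\|_{V_t^{-1}}=\|\bar a\|_{G_j^{-1}}+o(1)\quad(a\in\cC_j).
\]
\end{lemma}

Block $j$ follows a fluid path while $\omega_t$ is comparable to $\rho_j$. After that, it is driven by the growth of $\beta_t$. Controlling both stages gives the following result.

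\begin{proposition}[Approximate runs agree]\label{prop:scales}
Let $\A$ be finite. For each $n$, take two action sequences satisfying \eqref{eq:rule} with the same gaps $\Delta^{(n)}$. Then their design matrices satisfy $J(V_n,\wt V_n)\to0$. If $\theta_\star$ does not depend on $n$, then also $\dist((N_a(n)/\beta_n)_{a\in\A_-},\mathcal X^\star)\to0$.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:all} and~\ref{thm:fixed}]
Apply Proposition~\ref{prop:scales} to an arbitrary sample path from $\cE_n$ and to the noiseless run. Both satisfy \eqref{eq:rule}, by Lemma~\ref{lem:conc}.
\end{proof}

\subsubsection*{Step 5: The second-order selection rule}

In the setting of Theorem~\ref{thm:select}, define
\[
\xi_t=\frac{\sqrt t}{\kappa_n}\Bigl(\psi(\hth_{t-1})-\ip{A_t}{\hth_{t-1}}\Bigr).
\]
This is the rescaled estimated reward lost by playing $A_t$ in place of the best D-optimal design. It can have either sign, but its average is asymptotically nonpositive.

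\begin{proposition}[No loss against D-optimal designs]\label{prop:select}
In both cases of Theorem~\ref{thm:select}, for every $x>0$,
\[
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \PP\Bigl(\frac1n\sum_{\delta n<t\le n}\xi_t>x\Bigr)=0.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Theorem~\ref{thm:fluid} applies with $g=0$. Hence the predictable covariation of $S_{\lfloor ns\rfloor}/\sqrt n$ converges in probability to $s\sigma_\eta^2M^\star$ for each $s$. The conditional Lindeberg condition holds, because the noise has bounded conditional fourth moments. Under these two conditions, the martingale functional central limit theorem \citep[Theorem~VIII.3.33]{JS2003} gives $S_{\lfloor n\cdot\rfloor}/\sqrt n\Rightarrow\sigma_\eta(M^\star)^{1/2}B$.

The measures $\mu_n=n^{-1}\sum_t\delta_{(t/n,A_t)}$ lie in a compact space. Every subsequence therefore has a further one along which $(\mu_n,S_{\lfloor n\cdot\rfloor}/\sqrt n)$ converges in law. By Skorokhod's representation, we may assume almost sure convergence. Write the limit of $\mu_n$ as $ds\,\nu_s(da)$. Theorem~\ref{thm:fluid} gives $\int_0^sM(\nu_r)\,dr=sM^\star$, so $\nu_s\in\cP_D$ for a.e.\ $s$.

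In case (ii), put $\Theta_s=\theta_0$. In both cases, \eqref{eq:ridge} shows that $\sqrt n\,\hth_{\lfloor ns\rfloor}/\kappa_n\to\Theta_s$ uniformly on $[\delta,1]$. Therefore
\[
\frac1n\sum_{\delta n<t\le n}\xi_t\to\int_\delta^1\sqrt s\,\Bigl(\psi(\Theta_s)-\int\ip a{\Theta_s}\,\nu_s(da)\Bigr)ds .
\]
The integrand is nonnegative, since $\nu_s\in\cP_D$. So the integral increases as $\delta\downarrow0$, and Proposition~\ref{prop:select} forces it to vanish. Thus, almost surely, $\nu_s\in\cP_D(\Theta_s)$ for a.e.\ $s$.

The limit of $\pi_n$ is $\int_0^1\nu_s\,ds$. In case (ii), it lies in the closed convex set $\cP_D(\theta_0)$. In case (i), $\Theta_s$ has a density. By Fubini's theorem, it almost surely avoids any given Lebesgue null set for a.e.\ $s$. Hence $\nu_s$ has mean $\nabla\psi(\Theta_s)$, and $\nu_s=\pi^{\Theta_s}$ under the uniqueness hypothesis. The resulting laws do not depend on the subsequence.
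\end{proof}

\section{Statistical Inference from LinUCB Data}\label{sec:inference}

\subsection{Asymptotic Normality Across the Gap Regimes}

Theorem~2 of \citet{LTX2026} gives asymptotic normality for finite action sets with gaps $O(n^{-1/2})$. Either one of these two restrictions can be dropped.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Suppose that Assumption~\ref{as:var} holds, and that either $\A$ is finite or $\max_a\Delta^{(n)}(a)=O(\omega_n)$. Then
\[
V_n^{1/2}\bigl(\hth_n-\theta_\star^{(n)}\bigr)\Rightarrow\mathcal N(0,\sigma_\eta^2I_d).
\]
In particular, in the setting of Theorem~\ref{thm:fluid}, $\sqrt n(\hth_n-\theta_\star^{(n)})\Rightarrow\mathcal N(0,\sigma_\eta^2\Sigma_g(1)^{-1})$.
\end{theorem}

For finite $\A$, we may apply the theorem along a sequence of parameters with nearly worst coverage. This gives, for each $p\in(0,1)$,
\[
\sup_{\|\theta\|\le C_\theta}\Bigl|\PP_\theta\bigl(\|\hth_n-\theta\|_{V_n}^2\le\sigma_\eta^2\chi^2_{d,p}\bigr)-p\Bigr|\to0,
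\]
where $\chi^2_{d,p}$ is the $p$-quantile of the $\chi^2_d$ law. The Wald ellipsoid can thus be used without knowing the gap regime. It remains valid when the allocation itself has a random limit.

\subsection{Proof of Theorem~\ref{thm:clt}}

The passage from stability to normality follows \citet{LW1982}.

\begin{proof}
We first find deterministic matrices $\bar V_n$ with $J(V_n,\bar V_n)\toP0$ and $\lambda_{\min}(\bar V_n)\to\infty$. For finite $\A$, take those of Theorem~\ref{thm:all}. Lemma~\ref{lem:growth}(b) gives $\|a\|^2_{\bar V_n^{-1}}\le C/\beta_n$ on the spanning set $\A$, so their smallest eigenvalue diverges. In the other case, it suffices to work along subsequences on which $\Delta^{(n)}/\omega_n$ converges to some $g$, and we take $\bar V_n=n\Sigma_g(1)$.

Put $x_t=\bar V_n^{-1/2}A_t$. Then $\sum_tx_tx_t^\top\toP I_d$ and $\max_t\|x_t\|\to0$. The martingale differences $x_t\eta_t$ therefore have total conditional covariance tending to $\sigma_\eta^2I_d$. They satisfy the conditional Lindeberg condition, since
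\[
\sum_t\EE\bigl[\|x_t\eta_t\|^4\mid\mathcal F_{t-1}\bigr]\le C\max_t\|x_t\|^2\sum_t\|x_t\|^2\toP0 .
\]
By the martingale central limit theorem \citep[Corollary~3.1 and the remark after it]{HH1980}, $\bar V_n^{-1/2}S_n\Rightarrow\mathcal N(0,\sigma_\eta^2I_d)$. Finally, by \eqref{eq:ridge},
\[
V_n^{1/2}(\hth_n-\theta_\star)=\bigl(V_n^{-1/2}\bar V_n^{1/2}\bigr)\bigl(\bar V_n^{-1/2}S_n-\lambda\bar V_n^{-1/2}\theta_\star\bigr).
\]
The first factor tends to $I_d$ in probability by Lemma~\ref{lem:J}, and $\bar V_n^{-1/2}\theta_\star\to0$. Slutsky's theorem completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The D-optimal limit is the first of several phases of LinUCB. It holds below the gap scale $\sqrt{\beta_n/n}$ and gives way to a path-dependent fluid limit at that scale. For fixed gaps, it reappears in a weighted form. On finite action sets, the design matrix is asymptotically deterministic throughout, and classical inference is uniformly valid.

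Three questions are not settled here. First, our arguments use compactness, so they give no rates and require a fixed dimension. Second, Theorem~\ref{thm:all} relies on there being finitely many gap scales, and we do not know whether it holds for every compact action set. Third, our limits do not distinguish between designs within $\cP_g$ for $g\neq0$, within $\cP_D(x)$, or within $\mathcal X^\star$. Only the last of these ambiguities can affect the leading-order regret.

\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{AY2011}
Y.~Abbasi-Yadkori, D.~P\'al, C.~Szepesv\'ari (2011). Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems} 24.

\bibitem[Ben~Yahmed et~al.(2026)]{BY2026}
A.~Ben~Yahmed, M.~Abeille, D.~Janz, C.~Calauz\`enes (2026). Does LinUCB need valid confidence sets? arXiv:2611.04641.

\bibitem[Chen and Lu(2026)]{CL2026}
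Y.~Chen, J.~Lu (2026). Bandit allocational instability. arXiv:2602.07472.

\bibitem[Fan and Glynn(2021)]{FG2021}
L.~Fan, P.~W.~Glynn (2021). Diffusion approximations for Thompson sampling. arXiv:2105.09232.

\bibitem[Fan et~al.(2025)]{FTW2025}
W.~Fan, K.~Tan, Y.~Wei (2025). Statistical inference under adaptive sampling with LinUCB. arXiv:2512.00222.

\bibitem[Fedorov(1972)]{Fedorov1972}
V.~V.~Fedorov (1972). \emph{Theory of Optimal Experiments}. Academic Press.

\bibitem[Hall and Heyde(1980)]{HH1980}
P.~Hall, C.~C.~Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Han et~al.(2024)]{HKZ2024}
Q.~Han, K.~Khamaru, C.-H.~Zhang (2024). UCB algorithms for multi-armed bandits: Precise regret and adaptive inference. arXiv:2412.06126.

\bibitem[Jacod and Shiryaev(2003)]{JS2003}
J.~Jacod, A.~N.~Shiryaev (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

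\bibitem[Jeffreys(1946)]{Jeffreys1946}
H.~Jeffreys (1946). An invariant form for the prior probability in estimation problems. \emph{Proc.\ Roy.\ Soc.\ London A} 186, 453--461.

\bibitem[Kalvit and Zeevi(2021)]{KZ2021}
A.~Kalvit, A.~Zeevi (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126.

\bibitem[Khamaru and Zhang(2024)]{KhZ2024}
K.~Khamaru, C.-H.~Zhang (2024). Inference with the upper confidence bound algorithm. arXiv:2408.04595.

\bibitem[Kiefer and Wolfowitz(1960)]{KW1960}
J.~Kiefer, J.~Wolfowitz (1960). The equivalence of two extremum problems. \emph{Canad.\ J.\ Math.} 12, 363--366.

\bibitem[Kuang and Wager(2024)]{KW2024}
X.~Kuang, S.~Wager (2024). Weak signal asymptotics for sequentially randomized experiments. \emph{Management Science} 70.

\bibitem[Lai and Wei(1982)]{LW1982}
T.~L.~Lai, C.~Z.~Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann.\ Statist.} 10, 154--166.

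\bibitem[Lattimore and Szepesv\'ari(2017)]{LS2017}
T.~Lattimore, C.~Szepesv\'ari (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{AISTATS}. arXiv:1610.04491.

\bibitem[Li et~al.(2010)]{Li2010}
L.~Li, W.~Chu, J.~Langford, R.~E.~Schapire (2010). A contextual-bandit approach to personalized news article recommendation. \emph{Proc.\ WWW}, 661--670.

\bibitem[Liu et~al.(2026)]{LTX2026}
Y.~Liu, V.~Y.~F.~Tan, Y.~Xu (2026). Sampling allocation of LinUCB: Optimal design limits in the small-gap regime. arXiv:2610.06213.

\bibitem[Moreau(1977)]{Moreau1977}
J.~J.~Moreau (1977). Evolution problem associated with a moving convex set in a Hilbert space. \emph{J.\ Differential Equations} 26, 347--374.

\bibitem[Shen et~al.(2026)]{Shen2026}
Z.~Shen, H.~Zenati, N.~Kallus, A.~Gretton, K.~Khamaru, A.~Bibaut (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

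\bibitem[Wynn(1970)]{Wynn1970}
H.~P.~Wynn (1970). The sequential generation of D-optimum experimental designs. \emph{Ann.\ Math.\ Statist.} 41, 1655--1664.

\end{thebibliography}

\appendix
\section{Proofs of the Technical Results}\label{app}

\subsection{Proof of Lemma~\ref{lem:conc}}

If $\|\hth_{t-1}-\theta_\star\|_{V_{t-1}}\le\epsilon_t\sqrt{\beta_t}$, then $|\ip a{\hth_{t-1}-\theta_\star}|\le\epsilon_tq_t(a)$ for all $a$, and the selection rule implies \eqref{eq:rule}. By \eqref{eq:ridge},
\[
\|\hth_t-\theta_\star\|_{V_t}\le\|S_t\|_{V_t^{-1}}+\sqrt\lambda\,C_\theta .
\]
We give a deterministic sequence $b_t$ such that, with probability at least $1-\alpha$, $\|S_t\|^2_{V_t^{-1}}\le b_t$ for all $t\le n$. We then set $\epsilon_t=(\sqrt{b_{t-1}}+\sqrt\lambda\,C_\theta)/\sqrt{\beta_t}$. The noiseless run has $S_t=0$, so it obeys the same bound.

Suppose first that $\A$ is infinite. Theorem~1 of \citet{AY2011} states that, with probability at least $1-\alpha$, $\|S_t\|^2_{V_t^{-1}}\le\sigma^2\log(\det V_t/(\lambda^d\alpha^2))$ for all $t$. We may thus take $b_t=d\sigma^2\log(1+tL^2/\lambda)+2\sigma^2\log(1/\alpha)$, and then $\limsup\epsilon_t<1$.

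For finite $\A$, we adapt the peeling argument of \citet[Lemma~1]{LTX2026}. Let $Y_a(t)=\sum_{r\le t}\mathbf 1\{A_r=a\}\eta_r$. For each real $u$, the process $\exp(uY_a(t)-u^2\sigma^2N_a(t)/2)$ is a supermartingale. Ville's inequality, optimized over $u$, gives
\[
\PP\bigl(\exists t\le n:\ N_a(t)\le2^k,\ |Y_a(t)|>x\bigr)\le2\exp\bigl(-x^2/(2^{k+1}\sigma^2)\bigr).
\]
Take $x^2=2^{k+1}\sigma^2\log(4|\A|k^2/\alpha)$, and sum over $a\in\A$ and $k\ge1$. The total is less than $\alpha$. Outside these events, choosing $k$ with $2^{k-1}\le N_a(t)<2^k$ gives
\[
Y_a(t)^2\le4\sigma^2N_a(t)\log\bigl(4|\A|(1+\log_2t)^2/\alpha\bigr).
\]
By Cauchy--Schwarz, $\ip z{S_t}=\sum_aY_a(t)\ip za\le\bigl(\sum_aY_a(t)^2/N_a(t)\bigr)^{1/2}\|z\|_{V_t}$ for every $z$, where the sums run over the actions played so far. Hence $\|S_t\|^2_{V_t^{-1}}\le\sum_aY_a(t)^2/N_a(t)$. We may take $b_t=O(\log\log t)$, and then $\epsilon_t\to0$. \qed

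\subsection{Proof of Lemma~\ref{lem:growth}}

(a) Put $h_t=\|A_t\|^2_{V_{t-1}^{-1}}$ and $y_t=y(V_t)\ge\lambda$. By \eqref{eq:slow}, $\max_a\Delta(a)\le C\omega_t$ for all $t\le n$. Also,
\[
\max_a\|a\|^2_{V_{t-1}^{-1}}\ge\tr(V_{t-1}^{-1}M^\star)\ge\lambda_{\min}(M^\star)/\lambda_{\min}(V_{t-1}).
\]
Since $\limsup\epsilon_t<1$, \eqref{eq:rule} yields constants $t_1,c_0,C_0$ with
\[
c_0\,\lambda_{\min}(V_{t-1})^{-1/2}\le2\sqrt{h_t}+C_0t^{-1/2}\qquad(t_1\le t\le n).
\]
Let $2t_1\le r\le n$, and suppose that $\lambda_{\min}(V_r)\le c_0^2r/(8C_0^2)$. For $r/2<t\le r$, the last term above is at most half the left side. So $h_t\ge c/\lambda_{\min}(V_{t-1})\ge c/y_{t-1}$. By \eqref{eq:rankone} and $y_{t-1}\ge\lambda$, we get $y_t\ge y_{t-1}(1+c/y_{t-1})^{1/d}\ge y_{t-1}+c'$. Thus $y_r\ge c'r/2$. As $\lambda_{\max}(V_r)\le Cr$, it follows that $\lambda_{\min}(V_r)\ge y_r^d/(Cr)^{d-1}\ge c''r$. Whether or not the supposition holds, $\lambda_{\min}(V_r)$ is therefore at least a constant times $r$. For $r<2t_1$, use $V_r\succeq\lambda I_d$.

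(b) Choose $t_1$ such that $\epsilon_t\le1/2$ for $t\ge t_1$. The first inequality is \eqref{eq:rule} with $a$ optimal. We will also use $\|a\|^2_{V_t^{-1}}\le1/N_a(t)$, which holds because $V_t\succeq N_a(t)aa^\top$.

Let $r$ be the last round up to $t$ in which $a$ is played. If $r\ge t_1$, the first inequality gives $\Delta(a)^2(N_a(t)-1)\le4\beta_t$. Otherwise $N_a(t)\le t_1$. The gaps are bounded, so in both cases $\Delta(a)^2N_a(t)\le C\beta_t$. Together with $\omega_t^2N_a(t)\le\beta_t$, this proves the second inequality.

Some action is played at least $t/|\A|$ times up to round $t$. Its last play is in a round $r\in[t/|\A|,t]$, and $\|A_r\|^2_{V_{r-1}^{-1}}\le2|\A|/t$ for large $t$. By \eqref{eq:rule} in round $r$, every $a$ satisfies
\[
(1-\epsilon_r)\|a\|_{V_{t-1}^{-1}}\le(1-\epsilon_r)\|a\|_{V_{r-1}^{-1}}\le\Delta(a)/\sqrt{\beta_r}+C/\sqrt t .
\]
Multiply by $\sqrt{\beta_t}$. Since $\epsilon_r\to0$ and $\beta_t/\beta_r\to1$ uniformly over this range of $r$, the third inequality follows. \qed

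\subsection{Proof of Lemma~\ref{lem:J}}

Put $z=a^\top\Sigma^{-1}\wt\Sigma\Sigma^{-1}a$. Expanding $\|\Sigma^{-1}a-\wt\Sigma^{-1}a\|^2_{\wt\Sigma}\ge0$ gives $z\ge2h-\tilde h$. By the Sherman--Morrison formula, the left side of \eqref{eq:J} equals
\[
\tilde h-\frac z{1+h}\le\tilde h-\frac{2h-\tilde h}{1+h}=2(\tilde h-h)+\frac{h(2h-\tilde h)}{1+h}\le2(\tilde h-h)+2h^2 .
\]
Replacing $a$ by $\sqrt\varepsilon\,a$ and letting $\varepsilon\downarrow0$ bounds the derivative.

Let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $\Sigma$ and $\wt\Sigma$, with eigenvalues $\gamma_i$ and $\tilde\gamma_j$. Put $x_{ij}=(\tilde\gamma_j/\gamma_i)^{1/2}$. Since $|x-1|\le|x-x^{-1}|$ for $x>0$,
\[
\|\Sigma^{-1/2}\wt\Sigma^{1/2}-I_d\|_F^2=\sum_{i,j}(x_{ij}-1)^2\ip{u_i}{v_j}^2\le\sum_{i,j}(x_{ij}-x_{ij}^{-1})^2\ip{u_i}{v_j}^2 .
\]
The last sum equals $J(\Sigma,\wt\Sigma)$. \qed

\subsection{Proof of Proposition~\ref{prop:unique}}

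For a fluid path, call $w(s)=\lev(\Sigma(s))$ its \emph{level}. It is nonnegative, nonincreasing and locally Lipschitz on $(0,T]$. Since $\Sigma(s)\preceq sL^2I_d$, it tends to infinity as $s\downarrow0$. By \eqref{eq:fluid},
\begin{equation}\label{eq:contact}
\|a\|_{\Sigma(s)^{-1}}\le w(s)+g(a)\ \text{ for all }a,\quad\text{with equality on $\operatorname{supp}\nu_s$ for a.e.\ }s.
\end{equation}
For $0<s_0<s_1\le T$, it follows that
\[
\Lambda(s_0,s_1):=\log\frac{\det\Sigma(s_1)}{\det\Sigma(s_0)}=\int_{s_0}^{s_1}\!\!\int\|a\|^2_{\Sigma(s)^{-1}}\,\nu_s(da)\,ds\ge w(s_1)^2(s_1-s_0).
\]

\emph{Part 1: a comparison inequality.}
Let $G\succ0$ and $\gamma\ge1$ satisfy $\lev(G)\le\gamma w(s_1)$. For a.e.\ $s\le s_1$ and all $a\in\operatorname{supp}\nu_s$, we have $\|a\|_{G^{-1}}\le\gamma w(s)+g(a)\le\gamma\|a\|_{\Sigma(s)^{-1}}$. Integrating the derivative bound of Lemma~\ref{lem:J} gives
\begin{equation}\label{eq:compare}
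J(\Sigma(s_1),G)\le J(\Sigma(s_0),G)+2(\gamma^2-1)\Lambda(s_0,s_1).
\end{equation}

\emph{Part 2: the level can replace the time.}
Take $G=\Sigma(s_0)$. Since $x+x^{-1}-2\ge(\log x)^2$, the left side of \eqref{eq:compare} is at least $\Lambda(s_0,s_1)^2/d$. If $w(s_1)>0$, the choice $\gamma=w(s_0)/w(s_1)$ yields
\[
w(s_1)^2(s_1-s_0)\le\Lambda(s_0,s_1)\le2d\bigl(w(s_0)^2/w(s_1)^2-1\bigr).
\]
So $w$ is strictly decreasing while it is positive, and its inverse $\mathsf s(v)$ is locally Lipschitz on $(w(T),\infty)$. In particular, both $w$ and $\mathsf s$ preserve null sets.

If instead $w(s_0)=0$, the choice $\gamma=1$ shows that $\Sigma$ is constant after $s_0$. Then $\nu_s=\delta_0$ for a.e.\ $s>s_0$, and $\int g\,d\nu_s=0$ by \eqref{eq:contact}. So $R$ is also constant after $s_0$.

\emph{Part 3: behavior at time zero.}
By \eqref{eq:contact}, the actions in $\operatorname{supp}\nu_s$ have $\Sigma(s)^{-1}$-norm at least $w(s)$, while all actions have norm at most $w(s)+\max g$. Using \eqref{eq:amgm}, for a.e.\ small $s$,
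\[
\frac{d}{ds}\,y(\Sigma(s))=\frac{y(\Sigma(s))}d\int\|a\|^2_{\Sigma(s)^{-1}}\nu_s(da)\ge\Bigl(\frac{w(s)}{w(s)+\max g}\Bigr)^2y^\star .
\]
Hence $\liminf_{s\downarrow0}y(\Sigma(s)/s)\ge y^\star$. The matrices $\Sigma(s)/s$ lie in the compact set of information matrices, on which $M^\star$ uniquely maximizes the determinant. Thus $\Sigma(s)/s\to M^\star$, and consequently $\sqrt s\,w(s)\to\sqrt d$. In terms of the level,
\begin{equation}\label{eq:start}
v^2\,\Sigma(\mathsf s(v))\to dM^\star\qquad(v\to\infty).
\end{equation}

\emph{Part 4: two paths agree at equal levels.}
Take a second fluid path, marked with tildes. For $v>v_*:=\max\{w(T),\tilde w(T)\}$, put $f(v)=J(\Sigma(\mathsf s(v)),\wt\Sigma(\tilde{\mathsf s}(v)))$. Let $v_0>v_1>v_*$. First move the first path from level $v_0$ to level $v_1$, and apply \eqref{eq:compare} with $\gamma=v_0/v_1$. Then move the second path, and apply \eqref{eq:compare} to it with $G=\Sigma(\mathsf s(v_1))$ and $\gamma=1$. This gives
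\[
f(v_1)\le f(v_0)+2\bigl((v_0/v_1)^2-1\bigr)\Lambda(\mathsf s(v_0),\mathsf s(v_1)).
\]
Apply this bound on each of $k$ subintervals of $[v_1,v_0]$ with equal endpoint ratios, and add. As $\Lambda$ is additive, $(v_0/v_1)^2$ is replaced by $(v_0/v_1)^{2/k}$. Letting $k\to\infty$ gives $f(v_1)\le f(v_0)$. By \eqref{eq:start} and the scale invariance of $J$, $f(v_0)\to0$ as $v_0\to\infty$. Hence $f=0$, and the locally Lipschitz function $P(v)=\Sigma(\mathsf s(v))^{-1}$ is the same for both paths on $(v_*,\infty)$.

\emph{Part 5: recovering the time and the regret.}
By Part~2, for a.e.\ $v>v_*$ the functions $P$ and $\mathsf s$ are differentiable at $v$, and $s=\mathsf s(v)$ satisfies both \eqref{eq:fluid} and $\Sigma'(s)=M(\nu_s)$. Fix such a $v$ and $a\in\operatorname{supp}\nu_s$. By \eqref{eq:contact}, the function $z\mapsto(z+g(a))^2-a^\top P(z)a$ is nonnegative and vanishes at $v$. Its derivative vanishes there too, so
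\begin{equation}\label{eq:tangent}
a^\top P(v)a=(v+g(a))^2,\qquad a^\top P'(v)a=2(v+g(a)).
\end{equation}
Write $v+g(a)=u-\ip a\vartheta$, where $u=v+g_0$. Then \eqref{eq:tangent} gives
\[
a^\top\bigl(uP'(v)-P(v)+\vartheta\vartheta^\top\bigr)a=2u\bigl(u-\ip a\vartheta\bigr)-\bigl(u-\ip a\vartheta\bigr)^2+\ip a\vartheta^2=u^2 .
\]
Integrate against $\nu_s$, and use $(P^{-1})'(v)=\mathsf s'(v)M(\nu_s)$. We obtain
\[
u^2\,\mathsf s'(v)=\tr\Bigl[\bigl(uP'(v)-P(v)+\vartheta\vartheta^\top\bigr)(P^{-1})'(v)\Bigr].
\]
The right side is common to the two paths, and $u=0$ for at most one $v$. Both $\mathsf s$ and $\tilde{\mathsf s}$ are locally Lipschitz and vanish at infinity, so they coincide on $(v_*,\infty)$. Hence $\Sigma=\wt\Sigma$ on $[0,s_*]$, where $s_*=\lim_{v\downarrow v_*}\mathsf s(v)$. The second identity in \eqref{eq:tangent} gives, for a.e.\ $s<s_*$,
\[
R'(s)=\tfrac12\tr\bigl(P'(w(s))\Sigma'(s)\bigr)-w(s).
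\]
So $R=\wt R$ on $[0,s_*]$ as well. If $v_*>0$, strict monotonicity gives $s_*=T$. If $v_*=0$, Part~2 shows that $\Sigma,\wt\Sigma,R,\wt R$ are all constant after $s_*$. \qed

\subsection{Proof of Lemma~\ref{lem:limit}}

The measures have bounded mass on the compact set $[0,T]\times\A$, so every subsequence has a limit point. Its first marginal is Lebesgue measure, and it can therefore be written as $ds\,\nu_s(da)$. Along the subsequence, $\Sigma_{\lfloor sm\rfloor}\to\Sigma(s)=\int_0^sM(\nu_r)\,dr$ for every $s$. This convergence is uniform, because each increment $\Sigma_t-\Sigma_{t-1}$ has norm at most $L^2/m$.

The first condition in \eqref{eq:limitcond} gives $\Sigma(s)\succ0$ for $s>0$. The function $\slack$ is uniformly continuous on compact sets, so the second condition gives
\[
\int_\delta^T\!\!\int\slack(a,\Sigma(s))\,\nu_s(da)\,ds=0\qquad\text{for every }\delta>0.
\]
This is \eqref{eq:fluid}. By Proposition~\ref{prop:unique}, $\Sigma=\Sigma_g$ whatever the subsequence. \qed

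\subsection{Proof of Lemma~\ref{lem:blocks}}

The spaces $E_j$ form an orthogonal decomposition of $\R^d$, and $\{\bar a:a\in\cC_j\}$ spans $E_j$. An action $a\in\cC_j$ lies in $E_1\oplus\dots\oplus E_j$. Since $\rho_i=o(\rho_j)$ for $i<j$,
\[
z_a:=\frac{\sqrt{\beta_t}}{\rho_j}\,Qa=\bar a+o(1).
\]
By Lemma~\ref{lem:growth}(b), $\rho_j^2N_a(t)/\beta_t=O(1)$. Also $Q\to0$, because the $\rho_j$ are bounded and $\beta_t\to\infty$. Hence
\[
QV_tQ=\lambda Q^2+\sum_j\sum_{a\in\cC_j}\frac{\rho_j^2N_a(t)}{\beta_t}\,z_az_a^\top=\sum_jG_j+o(1),
\]
and this matrix is bounded. Again by Lemma~\ref{lem:growth}(b),
\[
\|z_a\|_{(QV_tQ)^{-1}}=\frac{\sqrt{\beta_t}}{\rho_j}\|a\|_{V_t^{-1}}\le\frac{q_t(a)}{\rho_j}=O(1).
\]
The vectors $z_a$ converge to a family that spans $\R^d$, so $(QV_tQ)^{-1}$ is bounded. This gives the eigenvalue bounds for the $G_j$. It also allows us to replace $z_a$ by $\bar a$, and $QV_tQ$ by $\sum_jG_j$, in the last display, at the cost of $o(1)$. \qed

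\subsection{Proof of Proposition~\ref{prop:scales}}

It suffices to prove the claims along a further subsequence of any subsequence. We may thus fix a scale decomposition at time $n$, with $\rho_1=\omega_n$. It is the same for both runs. By Lemma~\ref{lem:blocks} and the congruence invariance of $J$, we need only show that
\begin{equation}\label{eq:goal}
J\bigl(H_j(n),\wt H_j(n)\bigr)\to0\qquad\text{whenever }E_j\ne\{0\}.
\end{equation}
Fix such a $j$, and write $\rho=\rho_j$ and $H=H_j$. We may assume that $\rho$ converges. On $\A_j$, the functions $\Delta/\rho$ converge to a gap profile $g$. Outside $\A_j$, they tend to infinity. If $j\ge2$, then $g>0$ on $\cC_j$.

\emph{Part 1: the fluid stage.}
Suppose that $\rho\to0$. If $j=1$, put $m=n$ and $T=1$. If $j\ge2$, put $m=\min\{t:\omega_t\le\rho\}$, and let $T$ be any positive integer. In both cases $m\to\infty$ and $\omega_m/\rho\to1$. For $j\ge2$ and large $n$, we have $m\le n$, and so $m/n\le(\omega_n/\omega_m)^2\to0$.

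By Lemma~\ref{lem:growth}(b) and \eqref{eq:slow}, actions outside $\A_j$ are played $o(\beta_m/\rho^2)=o(m)$ times up to round $Tm$. Replace those plays by a fixed element of $\A_j$, call the new sequence $Z_t$, and define $\Sigma_t$ as in Lemma~\ref{lem:limit}. Let $\Pi$ be the projection onto $F_j$. For some $\varepsilon_n\to0$ and all $t\le Tm$,
\[
\Sigma_t-\varepsilon_n\Pi\preceq V_t/m\preceq\Sigma_t+\varepsilon_nI_d .
\]
Fix $\delta>0$, and let $\lfloor\delta m\rfloor\le t\le Tm$. Lemma~\ref{lem:growth}(b) gives $\sqrt m\,\|a\|_{V_t^{-1}}=O(1)$ for $a\in\A_j$. By the upper bound on $V_t/m$, the matrices $\Sigma_t$ are then uniformly positive definite on $F_j$. Now use both bounds in the formula $\|a\|^2_{G^{-1}}=\sup_z(2\ip az-z^\top Gz)$. With the inverse of $\Sigma_t$ taken on $F_j$, we get
\[
\sqrt m\,\|a\|_{V_t^{-1}}=\|a\|_{\Sigma_t^{-1}}+o(1)\qquad(a\in\A_j),
\]
uniformly in $t$. Hence $q_t(a)/\rho=\|a\|_{\Sigma_{t-1}^{-1}}+o(1)$ for $\delta m<t\le Tm$.

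Divide \eqref{eq:rule} by $\rho$. Relative to the action set $\A_j$, the slack of $Z_t$ is uniformly $o(1)$ in the rounds that were not replaced, and it is bounded in the other $o(m)$ rounds. So Lemma~\ref{lem:limit} applies in the space $F_j$, and
\[
H(Tm)/m=\Pi_j\Sigma_{Tm}\Pi_j+o(1)\to\Pi_j\Sigma_g(T)\Pi_j .
\]
The second run has the same limit. This proves \eqref{eq:goal} for $j=1$. For $j\ge2$, a diagonal argument in $T$ gives rounds $\tau=\tau_n\le n$ such that
\begin{equation}\label{eq:handover}
\tau/m\to\infty,\qquad H(\tau)-\wt H(\tau)=o(m).
\end{equation}

\emph{Part 2: the late stage.}
From now on $j\ge2$. If $\rho\to0$, take $\tau$ from \eqref{eq:handover}. Otherwise, choose $\tau\to\infty$ so slowly that $\beta_n/\beta_\tau\to\infty$. In both cases $\max_{t\ge\tau}\omega_t=o(\rho)$, by \eqref{eq:slow}.

Consider any sequence $t_n\in[\tau,n]$. Along a subsequence, there is a scale decomposition at time $t_n$ in which $\cC_j$ is a class with scale $\rho$, and in which the lower classes have union $\A_{j-1}$. The conclusions of Lemma~\ref{lem:blocks} for this class therefore hold uniformly over $t\in[\tau,n]$. Put $\ell_t=\rho^2/\beta_t$. This sequence is nonincreasing in $t$, and $\ell_\tau\to0$. Combining Lemma~\ref{lem:blocks} with Lemma~\ref{lem:growth}(b) and $\beta_{t+1}/\beta_t\to1$, we obtain, uniformly in $t\in[\tau,n]$ and for both runs,
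\begin{align}
cI\preceq\ell_tH(t)&\preceq CI&&\text{on }E_j,\label{eq:size}\\
\|\bar a\|^2_{H(t)^{-1}}&\le(1+o(1))\,\ell_t\,g(a)^2&&\text{for all }a\in\cC_j,\label{eq:feas}\\
\|\bar a\|^2_{H(t)^{-1}}&\ge(1-o(1))\,\ell_t\,g(a)^2&&\text{if }A_{t+1}=a\in\cC_j.\label{eq:tight}
\end{align}
After passing to a subsequence, $\beta_n/\beta_\tau$ is either bounded or tends to infinity.

\emph{Part 3: bounded $\beta_n/\beta_\tau$.}
In this case \eqref{eq:handover} holds. By \eqref{eq:size}, $H(\tau)\succeq c\ell_m^{-1}I\succeq c'mI$, and the same is true of $\wt H(\tau)$. Hence $J(H(\tau),\wt H(\tau))\to0$.

In each later round, update first $H$ and then $\wt H$. Suppose that one of them is updated by $\bar a\bar a^\top$. Let $h$ be the squared norm of $\bar a$ in its inverse, and $\tilde h$ the squared norm in the inverse of the other. By \eqref{eq:feas} and \eqref{eq:tight}, $\tilde h\le(1+o(1))h$ and $h=o(1)$. This also holds for the second update of a round, because the first can only decrease $\tilde h$. By \eqref{eq:J}, each update increases $J$ by at most $o(1)\,h$. For each run, \eqref{eq:size} gives
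\[
\sum h\le2\sum\log(1+h)=2\log\frac{\det H(n)}{\det H(\tau)}=O(1).
\]
The total increase of $J$ is thus $o(1)$, which proves \eqref{eq:goal}.

\emph{Part 4: $\beta_n/\beta_\tau\to\infty$.}
Here we use a weighted form of the determinant-growth argument of \citet[Proposition~3]{LTX2026}. Let $p=\dim E_j$, and use $y=\det^{1/p}$ on $E_j$. For $x\in[0,\infty)^{\cC_j}$, put
\[
G(x)=\sum_ax_a\bar a\bar a^\top,\qquad\Gamma(x)=\sum_ax_ag(a)^2,\qquad\Phi(x)=\log\det G(x)-\Gamma(x).
\]
Since $g>0$ on $\cC_j$, the concave function $\Phi$ has a maximizer $x^\star$. By strict concavity of $\log\det$, the matrix $G^\star=G(x^\star)$ does not depend on the maximizer. The first-order conditions say that $\|\bar a\|^2_{(G^\star)^{-1}}\le g(a)^2$, with equality when $x_a^\star>0$. Multiplying by $x_a^\star$ and summing gives $\Gamma(x^\star)=p$.

Multiply \eqref{eq:feas} by $x^\star_a$, sum over $a$, and apply the first inequality in \eqref{eq:amgm}. This gives
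\[
(1+o(1))\,p\,\ell_t\ge\tr\bigl(H(t)^{-1}G^\star\bigr)\ge p\,y(G^\star)/y(H(t)).
\]
By \eqref{eq:tight} and \eqref{eq:rankone}, each play of $a\in\cC_j$ after round $\tau$ therefore increases $y(H)$ by at least $(1-o(1))\,y(G^\star)g(a)^2/p$.

The vector $(\ell_nN_a(n))_{a\in\cC_j}$ is bounded, by Lemma~\ref{lem:growth}(b). Let $x$ be any of its limit points, so that $G(x)\succ0$ by \eqref{eq:size}. Also $\ell_nN_a(\tau)\le C\beta_\tau/\beta_n\to0$. Summing the increments of $y(H)$ and multiplying by $\ell_n$ gives
\[
y(G(x))\ge y(G^\star)\,\Gamma(x)/p .
\]
Thus $px/\Gamma(x)$ maximizes $\Phi$. It follows that $G(x)=\Gamma(x)G^\star/p$, and hence that
\[
\max_{a\in\cC_j}\frac{\|\bar a\|^2_{G(x)^{-1}}}{g(a)^2}=\frac p{\Gamma(x)} .
\]
By \eqref{eq:feas} at $t=n$, the left side is at most one. For the reverse inequality, consider the last play of an action $a\in\cC_j$, say in round $t+1$. Since $x\ne0$, we have $t\ge\tau$ for large $n$. With $h=\|\bar a\|^2_{H(t)^{-1}}=o(1)$, \eqref{eq:tight} and $\ell_t\ge\ell_n$ give
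\[
\|\bar a\|^2_{H(n)^{-1}}=\frac h{1+h}\ge(1-o(1))\,\ell_n\,g(a)^2 .
\]
So the left side is at least one. Therefore $\Gamma(x)=p$, and $x$ itself maximizes $\Phi$. In particular $\ell_nH(n)\to G^\star$ for both runs, which proves \eqref{eq:goal}.

\emph{Part 5: a fixed parameter.}
We may assume that $\A_-$ is nonempty. The decomposition then has two classes, the optimal actions and $\A_-$, with $\rho_2=1$, $E_2=E$ and $g=\Delta$. If $E\ne\{0\}$, Part~4 applies with $\ell_n=1/\beta_n$, and shows that every limit point of $(N_a(n)/\beta_n)_{a\in\A_-}$ lies in $\mathcal X^\star$. If $E=\{0\}$, every action is a linear combination of optimal ones. The third inequality of Lemma~\ref{lem:growth}(b) then gives $q_t(a)\le C\omega_t$ for all $a$. By the first inequality, no suboptimal action is played after a bounded number of rounds. \qed

\subsection{Proof of Proposition~\ref{prop:select}}

Fix $\alpha$ and work on $\cE_n$, where Lemma~\ref{lem:growth}(a) applies. Constants may depend on $\alpha$, but not on $\delta$. Put
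\[
h_t=\|A_t\|^2_{V_{t-1}^{-1}}\le C/t,\qquad y_{t-1}=y(V_{t-1})\le Ct,\qquad\zeta_t=\sqrt t\,\|\hth_{t-1}\|/\kappa_n .
\]
Then $|\xi_t|\le2L\zeta_t$. By \eqref{eq:ridge}, $\zeta_t\le\|\theta_0\|+C\|S_{t-1}\|/\sqrt t$, so $\EE[\zeta_t^2\mathbf 1_{\cE_n}]\le C$.

Let $U_t$ be the largest index in round $t$. For every $a$, we have $0\le q_t(a)\le U_t-\ip a{\hth_{t-1}}$. Squaring gives
\[
\beta_t\|a\|^2_{V_{t-1}^{-1}}\le U_t^2-2U_t\ip a{\hth_{t-1}}+\ip a{\hth_{t-1}}^2,
\]
with equality at $a=A_t$. Integrate this inequality against a design in $\cP_D(\hth_{t-1})$, and subtract the equality. The result is
\begin{equation}\label{eq:square}
\frac{2\kappa_nU_t}{\sqrt t}\,\xi_t\le\beta_t\bigl(h_t-\tr(V_{t-1}^{-1}M^\star)\bigr)+L^2\|\hth_{t-1}\|^2 .
\end{equation}

After multiplication by $y_{t-1}/\beta_t$, the first term on the right nearly telescopes. Indeed, \eqref{eq:amgm} and \eqref{eq:rankone} give
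\[
y_{t-1}\bigl(h_t-\tr(V_{t-1}^{-1}M^\star)\bigr)\le d\,(y_t-y_{t-1}-y^\star)+y_{t-1}h_t^2 .
\]
Choose $C_1$ with $\lambda I_d\preceq C_1M^\star$. Then $V_n\preceq C_1M^\star+nM(\pi_n)$, which is $n+C_1$ times an information matrix. So $y_n\le(n+C_1)y^\star$, and the right side of the last display sums to at most $C\log n$ over $t\le n$.

Multiply \eqref{eq:square} by $\sqrt{\beta_n}\,y_{t-1}/(2n\kappa_n\beta_t)$ and sum over $t$. We obtain
\begin{equation}\label{eq:sum}
\frac1n\sum_{t=1}^n\chi_t\xi_t\le\frac{C\sqrt{\beta_n}\log n}n+\frac{C\kappa_n}{\sqrt{\beta_n}}\cdot\frac1n\sum_{t=1}^n\frac{\beta_n}{\beta_t}\zeta_t^2,
\qquad
\chi_t:=\sqrt{\frac{\beta_n}{\beta_t}}\cdot\frac{y_{t-1}}t\cdot\frac{U_t}{\omega_t}.
\end{equation}
By \eqref{eq:slow} and $\kappa_n=o(\sqrt{\beta_n})$, the expectation of the right side on $\cE_n$ tends to zero.

Consider first the early rounds. We have $|U_t|\le C(\sqrt{\beta_t}+\kappa_n\zeta_t)/\sqrt t$, and hence
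\[
|\chi_t|\le C(\beta_n/\beta_t)(1+\zeta_t)\le C\sqrt{n/t}\,(1+\zeta_t).
\]
It follows that $\EE\bigl[\mathbf 1_{\cE_n}n^{-1}\sum_{t\le\delta n}|\chi_t\xi_t|\bigr]\le C\sqrt\delta$.

For $t>\delta n$, Theorem~\ref{thm:fluid} gives $V_{t-1}/t\to M^\star$ uniformly, in probability. By \eqref{eq:ridge} and Doob's inequality, $\max_{t>\delta n}\|\hth_{t-1}\|/\omega_t\toP0$. So $U_t/\omega_t\to\sqrt d$ and $\chi_t\to y^\star\sqrt d$, in the same sense. Since $n^{-1}\sum_t|\xi_t|$ has bounded expectation on $\cE_n$, we may replace $\chi_t$ by $y^\star\sqrt d$ for these rounds in \eqref{eq:sum}, with an error that tends to zero in probability. Markov's inequality now gives
\[
\limsup_{n\to\infty}\PP\Bigl(\frac1n\sum_{\delta n<t\le n}\xi_t>x\Bigr)\le\alpha+\frac{C\sqrt\delta}x .
\]
Let $\delta\downarrow0$, and then $\alpha\downarrow0$. \qed

\end{document}
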